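# A short convergence proof for the Chebyshev–Halley methods with bounded second derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gutiérrez and Hernández proved that the Chebyshev–Halley methods converge to a solution of \(F(x)=0\) in a Banach space when \(F''\) is bounded, the Kantorovich constant \(a\) of the starting point is at most \(0.32664\ldots\), the parameter lies in an explicit interval \([0,h(a)]\), and the domain contains a prescribed ball. This note gives a short, self-contained proof of their theorem, including its existence and uniqueness balls and its error estimates. The series that bounds the steps telescopes, so convergence needs no decay estimate and the endpoint \(h(a)\) needs no separate treatment.

*Keywords:* Nonlinear equations in Banach spaces; Chebyshev–Halley methods; Recurrence relations; Semilocal convergence

*AMS classification:* 47J25; 65J15

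## 1. Introduction

Let \(F\) be a nonlinear operator between Banach spaces \(X\) and \(Y\). The classical third-order alternatives to Newton's method for the equation \(F(x)=0\) belong to the family

\[
x_{n+1}=x_n-\Big(I+\tfrac12L_F(x_n)[I-\alpha L_F(x_n)]^{-1}\Big)F'(x_n)^{-1}F(x_n),\tag{1}
\]

where \(L_F(x)w=F'(x)^{-1}F''(x)\big(F'(x)^{-1}F(x),w\big)\) for \(w\in X\). The values \(\alpha=0,\frac12,1\) give the Chebyshev, Halley and super-Halley methods.

Candela and Marquina [1, 2] analysed the first two methods by recurrence relations, and Gutiérrez and Hernández [5] treated the family. These results require a Lipschitz condition on \(F''\). In [6, Main Theorem 3.8], Gutiérrez and Hernández removed that condition, keeping a bound on \(F''\) and restrictions on \(x_0\) and \(\alpha\). Their proof carries four estimates along the iteration and studies four real sequences in seven lemmas, the first of which is left to the reader. The largest permitted \(\alpha\) then takes a second argument. Later work on Chebyshev's method, such as [7, 8], uses smaller systems of recurrences. I know of no later proof of the theorem of [6] over its whole range of parameters.

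The purpose of this note is to prove that theorem from two short lemmas. In the notation of [6], the key observation is the identity

\[
a\,d_n=\frac1{a_n}-\frac1{a_{n+1}}.
\]

Here \(d_n\) controls the \(n\)th step and \(a_n\) controls \(F'(x_n)^{-1}\). The identity shows that \(\sum d_n\le 1/a\) as soon as the sequences are positive. It also shows that the bound on \(F'(x_n)^{-1}\) only records how far \(x_n\) is from \(x_0\).

Several tools are borrowed. Normalizing \(F'(x_0)\) and following only the distance to \(x_0\) and the residual is the method of Ferreira and Svaiter [3, 4] for the exact and inexact Newton methods. Lemma 2.1 below is an analogue of [4, Lemma 4.1]. Telescoping bounds are also central to the nondiscrete induction of Potra and Pták [9]. Reading a rate from monotone auxiliary functions is a standard device [6–8]. The contribution here is to recognize this structure in the sequences of [6]. No result of the cited papers is used in the proof.

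## 2. Recurrence relations

Let \(F:\Omega\subseteq X\to Y\) be twice Fréchet differentiable on an open convex set \(\Omega_0\subseteq\Omega\). Let \(x_0\in\Omega_0\) be a point where the bounded inverse \(\Gamma_0=F'(x_0)^{-1}\) exists, and assume

- (i) \(\|F''(x)\|\le k\) for \(x\in\Omega_0\);
- (ii) \(\|\Gamma_0\|\le B\);
- (iii) \(\|\Gamma_0F(x_0)\|\le\eta\).

Let \(a=kB\eta>0\) and \(\alpha\ge0\). The theorem is stated in terms of the sequences given by \(a_0=b_0=1\) and

\[
\begin{aligned}
c_n&=aa_nb_n, & d_n&=\Big(1+\frac{c_n}{2(1-\alpha c_n)}\Big)b_n,\\
a_{n+1}&=\frac{a_n}{1-aa_nd_n},\qquad & b_{n+1}&=\frac{aa_{n+1}}2\Big(d_n^2+\frac{b_n^2}{1-\alpha c_n}\Big).
\end{aligned}\tag{2}
\]

These are the sequences of [6], with \(b_{n+1}\) written as in Eq. (4) of that paper. Define

\[
q(c)=\frac{c^2}{2(1-\alpha c)},\qquad p(c)=c+q(c),\qquad \varphi(c)=\frac{q(c)+\frac12p(c)^2}{(1-p(c))^2},
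\]

and call a number \(c>0\) *admissible* if \(\alpha c<1\) and \(p(c)<1\).

Put \(\rho_n=1/a_n\), so that \(\rho_0=1\) and \(c_0=a\). If \(\rho_n>0\) and \(c_n\) is admissible, the first line of (2) gives \(aa_nd_n=p(c_n)\). The next terms are then defined, and (2) becomes

\[
c_{n+1}=\varphi(c_n),\qquad \rho_{n+1}=(1-p(c_n))\rho_n,\qquad ad_n=p(c_n)\rho_n=\rho_n-\rho_{n+1}.\tag{3}
\]

The operator can be simplified too. Replace \(F\) by \(\Gamma_0F\), and the norm of \(X\) by \(|x|=kB\|x\|\). This changes neither the zeros nor the iteration (1), and

\[
|\Gamma_0F''(x)(v,w)|\le(kB)^2\|v\|\|w\|=|v||w|,\qquad |\Gamma_0F(x_0)|\le a.
\]

The lengths \(\eta\) and \(1/(kB)\) become \(a\) and \(1\). There is therefore no loss in assuming

\[
Y=X,\qquad F'(x_0)=I,\qquad k=B=1,\qquad \eta=a.\tag{4}
\]

By the mean value inequality, \(F'\) is then 1-Lipschitz on \(\Omega_0\). Integrating \(F'-F'(z)\) along the segment from \(x\) to \(y\) gives

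\[
\|F(y)-F(x)-F'(z)(y-x)\|\le\tfrac12\big(\|x-z\|+\|y-z\|\big)\|y-x\|,\qquad x,y,z\in\Omega_0.\tag{5}
\]

**Lemma 2.1.** *Assume (4). Let \(c\) be admissible, let \(\rho>0\), and let \(x\in\Omega_0\) satisfy*

\[
\|x-x_0\|\le1-\rho,\qquad \|F(x)\|\le c\rho^2.
\]

*Then the step \(s\) of (1) at \(x\) is defined and \(\|s\|\le p(c)\rho\). If \(x+s\in\Omega_0\), then*

\[
\|F(x+s)\|\le\varphi(c)\big[(1-p(c))\rho\big]^2.
\]

**Proof.** Since \(\|I-F'(x)\|\le1-\rho\), the Neumann series shows that \(\Gamma=F'(x)^{-1}\) exists and \(\|\Gamma\|\le1/\rho\). Hence \(v=\Gamma F(x)\) satisfies \(\|v\|\le c\rho\), and \(\|L_F(x)\|\le c\). As \(\alpha c<1\), the vector

\[
e=\tfrac12F''(x)\big(v,[I-\alpha L_F(x)]^{-1}v\big)
\]

is defined and \(\|e\|\le q(c)\rho^2\). The step is \(s=-\Gamma(F(x)+e)\), so \(\|s\|\le p(c)\rho\). Finally, \(F(x)+F'(x)s=-e\), and (5) with \(z=x\) yields

\[
\|F(x+s)\|\le\|e\|+\tfrac12\|s\|^2\le\big(q(c)+\tfrac12p(c)^2\big)\rho^2.\qquad\square
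\]

## 3. Convergence study

The range of the parameter is described by the function

\[
h(a)=\frac{4-11a+a^2+2a^3-a\sqrt{1+8a-4a^2}}{2a(2-5a+2a^2)}.
\]

It is needed only to check the first step of the recurrence.

**Lemma 3.1.** *Let \(0<a<\frac12\) and \(0\le\alpha\le h(a)\). Then the sequences (2) are defined and positive, every \(c_n\) is admissible, \(\gamma=c_1/c_0\le1\), and \(d_n\le d_0\gamma^{2^n-1}\) for all \(n\ge0\).*

**Proof.** Put

\[
u=\frac2a-2\alpha,\qquad D=(2-a)(1-2a),\qquad E=1+3a-2a^2,\qquad S=\sqrt{1+8a-4a^2}.
\]

Then \(0<D<2\), \(E>1\), \(S>1\) and \(S^2=E^2+a(1-2a)D\). Since \(h(a)=1/a-(E+S)/(2D)\), the hypothesis \(\alpha\le h(a)\) reads \(Du-E\ge S\). In particular \(u>1\). Thus \(\alpha a<1\), \(q(a)=a/u\) and \(p(a)<2a<1\), so \(a\) is admissible. Moreover,

\[
\gamma=\frac{\varphi(a)}a=\frac{2u+a(u+1)^2}{2\big((1-a)u-a\big)^2}\le1,
\]

because the denominator minus the numerator is

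\[
Du^2-2Eu-a(1-2a)=\frac{(Du-E)^2-S^2}{D}\ge0.
\]

On \((0,a]\), the function \(q(c)/c^2=1/(2(1-\alpha c))\) is positive and nondecreasing, and hence so are \(p(c)/c\) and \(p(c)\). Therefore every \(c\in(0,a]\) is admissible, and \(\varphi(c)/c^2\) is nondecreasing there. Comparison with \(c=a\) gives

\[
p(c)\le d_0c,\qquad 0<\varphi(c)\le\gamma c^2/a\qquad(0<c\le a).
\]

Induction in (3) now gives \(0<c_n\le a\gamma^{2^n-1}\le a\) and \(0<\rho_n\le1\) for all \(n\). Hence \(0<d_n=p(c_n)\rho_n/a\le d_0\gamma^{2^n-1}\). \(\square\)

Write \(U(x_0,t)\) and \(\overline U(x_0,t)\) for the open and closed balls with centre \(x_0\) and radius \(t\). Let \(\bar a=0.32664\ldots\) be the least positive zero of \(2x^4+7x^3-4x^2-24x+8\). The proof uses only that \(\bar a<\frac12\).

**Main Theorem 3.2** (Gutiérrez and Hernández [6]). *Let \(F\) and \(x_0\) be as at the start of Section 2 and satisfy (i)–(iii). Suppose that \(0<a=kB\eta\le\bar a\) and \(0\le\alpha\le h(a)\). Then \(r=\sum_{n\ge0}d_n\) is finite. If \(\overline U(x_0,r\eta)\subseteq\Omega_0\), the following hold.*

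*(a) The iterates (1) are defined and converge to a zero \(x^*\) of \(F\). The iterates and \(x^*\) lie in \(\overline U(x_0,r\eta)\).*

*(b) The point \(x^*\) lies in \(U\big(x_0,\frac2{kB}-r\eta\big)\cap\Omega_0\) and is the only zero of \(F\) in that set.*

*(c) With \(\gamma=c_1/c_0\), for every \(n\ge0\),*

\[
\|x^*-x_n\|\le\eta\sum_{j=n}^\infty d_j\le\frac{d_0\eta}{\gamma}\sum_{j=n}^\infty\gamma^{2^j}.\tag{6}
\]

**Proof.** Assume (4). By Lemma 3.1, the relations (3) hold for every \(n\), with positive terms. They give \(a\sum_{j<n}d_j=1-\rho_n<1\). So \(r\) is finite and

\[
1-\rho_n\le ar\le1.\tag{7}
\]

The next claim is that \(x_n\) is defined and satisfies

\[
\|x_n-x_0\|\le1-\rho_n,\qquad \|F(x_n)\|\le c_n\rho_n^2.\tag{8}
\]

This holds for \(n=0\). If it holds for \(n\), Lemma 2.1 and (3) show that \(x_{n+1}\) is defined and

\[
\|x_{n+1}-x_n\|\le ad_n=\rho_n-\rho_{n+1}.\tag{9}
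\]

Thus \(\|x_{n+1}-x_0\|\le1-\rho_{n+1}\le ar\), so \(x_{n+1}\in\Omega_0\). Lemma 2.1 then gives \(\|F(x_{n+1})\|\le c_{n+1}\rho_{n+1}^2\), which completes the induction.

By (9) and the finiteness of \(r\), the iterates converge to a point \(x^*\in\overline U(x_0,ar)\). Since

\[
\|F(x_n)\|\le c_n\rho_n^2\le p(c_n)\rho_n=ad_n\to0,
\]

continuity gives \(F(x^*)=0\). This proves (a). Summing (9) and using the bound on \(d_n\) from Lemma 3.1 proves (c).

For (b), let \(t=\|x^*-x_0\|\le ar\le1\). Inequality (5) with \(x=z=x_0\) and \(y=x^*\) gives

\[
t\le a+\tfrac12t^2<1\le2-ar,
\]

so \(x^*\) lies in the stated open ball. If \(y\in\Omega_0\) is a zero different from \(x^*\), then (5) with \(x=x^*\) and \(z=x_0\) gives

\[
\|y-x^*\|\le\tfrac12\big(t+\|y-x_0\|\big)\|y-x^*\|.
\]

Hence \(\|y-x_0\|\ge2-t\ge2-ar\), and \(y\) lies outside that ball. \(\square\)

**Remark.** Since \(\gamma\le1\), estimate (6) implies

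\[
\|x^*-x_{n+1}\|\le\eta\sum_{j\ge n+1}d_j\le\frac{d_0\eta}{\gamma}\sum_{j\ge n}\gamma^j.
\]

The text of [6] available to me displays this weaker form, without the factor \(\eta\) in the last member. That omission must be a misprint: rescaling the norm of \(X\) rescales \(\eta\) and the errors, but leaves \(d_0\) and \(\gamma\) unchanged. When \(\gamma=1\), the series in powers of \(\gamma\) diverge, here as in [6], while the bound \(\eta\sum_{j\ge n}d_j\) still tends to zero.

**Example.** Take \(a=7/26\) and the endpoint \(\alpha=h(a)=113/70\). Then \(p(a)=1/3\) and \(\varphi(a)=a\), so

\[
c_n=a,\qquad a_n=(3/2)^n,\qquad ad_n=\tfrac13(2/3)^n.
\]

Here \(\sum c_n\) diverges and \(\{a_n\}\) is unbounded. The conclusions of Lemmas 3.5 and 3.6 of [6] thus do not extend to the endpoint, which that paper handles separately. The proof above applies unchanged, and the bound \(ar\le1\) in (7) is attained.

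## 4. Final remarks

The following parts of the original proof are no longer needed.

- **The study of auxiliary functions of one and two variables, including the monotonicity of \(h\).** The hypothesis on \(\alpha\) is used only at \(c=a\), and the monotonicity of \(\varphi(c)/c^2\) can be read from its formula.
- **The summability of \(\{c_n\}\) and the infinite product that bounds \(\{a_n\}\).** Convergence follows from the telescoping sum, with no product estimate or comparison series. The decay of \(d_n\) serves only for the last inequality in (6).
- **The separate argument for \(\alpha=h(a)\).**

Although the method is close to that of [4], the theorem is not a special case of the one proved there. For the majorant \(f(t)=\frac12t^2-t+a\) with \(a=0.32\), Theorem 2.1 of [4] allows relative residuals up to \(1/9\). The first Chebyshev step for \(f\) itself, starting at \(0\), has relative residual \(a/2=0.16\).

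Finally, \(F''\) enters the proof only through the Lipschitz constant of \(F'\) and the norm of the bilinear map in the step. In Lemma 2.1, the parameter enters only through the Neumann series for \([I-\alpha L_F(x)]^{-1}\). Suppose, then, that \(F\) is merely differentiable with \(F'\) \(k\)-Lipschitz on \(\Omega_0\). Let the \(n\)th step use any bilinear map of norm at most \(k\) in place of \(F''(x_n)\), and any parameter \(\alpha_n\) with \(|\alpha_n|\le\alpha\). With the other hypotheses and the sequences (2) unchanged, Main Theorem 3.2 holds by the same proof.

## References

[1] V. Candela, A. Marquina, Recurrence relations for rational cubic methods I: The Halley method, Computing 44 (1990) 169–184.

[2] V. Candela, A. Marquina, Recurrence relations for rational cubic methods II: The Chebyshev method, Computing 45 (1990) 355–367.

[3] O.P. Ferreira, B.F. Svaiter, Kantorovich's theorem on Newton's method, arXiv:1209.5704.

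[4] O.P. Ferreira, B.F. Svaiter, A robust Kantorovich's theorem on inexact Newton method with relative residual error tolerance, arXiv:1110.3430.

[5] J.M. Gutiérrez, M.A. Hernández, A family of Chebyshev–Halley type methods in Banach spaces, Bull. Austral. Math. Soc. 55 (1997) 113–130.

[6] J.M. Gutiérrez, M.A. Hernández, Third-order iterative methods for operators with bounded second derivative, J. Comput. Appl. Math. 82 (1997) 171–183.

[7] M.A. Hernández, Reduced recurrence relations for the Chebyshev method, J. Optim. Theory Appl. 98 (1998) 385–397.

[8] M.A. Hernández, M.A. Salanova, Modification of the Kantorovich assumptions for semilocal convergence of the Chebyshev method, J. Comput. Appl. Math. 126 (2000) 131–143.

[9] F.A. Potra, V. Pták, Nondiscrete Induction and Iterative Processes, Pitman, Boston, 1984.
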